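# On Partially Divisible Coefficients in Integer Knapsack and Single-node Capacitated Flow Sets: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pochet and Wolsey showed that the integer knapsack set and two single-node capacitated flow sets are tractable when their coefficients form a divisibility chain. Kianfar used $n$-step mixed integer rounding (MIR) to extend their inequalities to arbitrary coefficients. In this paper, we determine how far the chain assumption can be weakened by dropping pairwise divisibility relations. A *pattern* is a partial order prescribing which of the positive integer coefficients must divide which. Let $k$ be the size of the largest component of its incomparability graph, and let $\varphi$ be the input length. We optimize over all three sets in time $(2k)^{O(k)}\varphi^{O(1)}$ and give extended formulations of size $\varphi^{O(k)}$ for their convex hulls. Conversely, for every pattern, every integer equality knapsack polytope with $k-1$ nonnegative variables is affinely isomorphic to a face of an instance obeying the pattern. For classes of patterns closed under deleting variables, this yields a dichotomy. If $k$ is bounded, optimization and change-making are polynomial and compact formulations exist. Otherwise both problems are NP-hard and compact formulations do not exist. In particular, change-making is NP-hard when all coins but one are powers of two.

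*Key words:* integer knapsack set, capacitated flow set, divisible coefficients, extended formulation, change-making, complexity dichotomy

## 1. Introduction

Divisibility of the coefficients is the standard assumption under which knapsack substructures of mixed integer programs can be understood completely. Let $C_1,\dots,C_N$ and $b$ be positive integers, let $J=\{1,\dots,N\}$, and write $Cx=\sum_j C_jx_j$. We study the integer knapsack set

$$X=\{x\in\mathbb Z_+^N: Cx\ge b\}$$

and the single-node capacitated flow sets

$$Y=\{(x,y)\in\mathbb Z_+^N\times\mathbb R_+: y\le Cx,\ y\le b\},$$

$$Z=\Big\{(x,y)\in\mathbb Z_+^N\times\mathbb R_+^N: \sum\nolimits_j y_j\le b,\ y_j\le C_jx_j\text{ for } j\in J\Big\}.$$

We also use the equality knapsack set $E(C,b)=\{x\in\mathbb Z_+^N: Cx=b\}$. Minimizing $\sum_j x_j$ over it is the *change-making* problem.

For coefficients forming a chain $C_1|C_2|\cdots|C_N$, Pochet and Wolsey [21] described conv$(X)$ and conv$(Y)$ by partition inequalities and optimized over all three sets in polynomial time. The same assumption underlies results for packing knapsacks [19], bounded variables [10, 20] and continuous knapsack sets [2, 23]. A second tractable case is that of a fixed number of variables [1, 4, 12, 17]. With neither restriction, optimization is NP-hard [18] and knapsack polytopes can require very large formulations [8, 22].

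Kianfar [14] showed that the $n$-step MIR functions of [15] generate the partition inequalities and continue to give strong inequalities for $X$, $Y$ and $Z$ without divisibility. His convex hull results still require a chain. This leaves the question of how much divisibility a complete and efficient description needs.

In this paper, we answer this question for assumptions that consist of relations $C_i|C_j$. A *pattern* $P$ is a strict partial order $\prec$ on $J$, and $C$ *conforms* to $P$ if $C_i|C_j$ whenever $i\prec j$. Nothing is assumed about the other pairs. Join two indices by an edge if they are incomparable. The connected components of this graph are the *blocks* of $P$, and the *block size* $k$ is the largest cardinality of a block. A chain has $k=1$, and the empty order has $k=N$. With $\varphi$ denoting the input length, we prove the following.

* Optimization over $X$, $Y$ or $Z$ reduces to polynomially many knapsack problems with at most $k+1$ variables. The three convex hulls have network flow formulations of size $\varphi^{O(k)}$ (Theorems 5 and 7).
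* For every pattern with $k\ge2$, every equality knapsack polytope with $k-1$ variables occurs as a face of a conforming instance that can be built in polynomial time (Theorem 9).
* For a class of patterns closed under deleting elements, bounded block size is exactly the condition for compact formulations. Unless P = NP, it is also exactly the condition for polynomial optimization and polynomial change-making (Theorem 13).

The second result is the main one. It says that the divisibility relations inside a block, however numerous, save at most one variable in the worst case. Thus chains and fixed dimension can be combined, and no pattern offers any further source of tractability. For example, the problem is already NP-hard if $C_i|C_j$ for all $j\ge i+2$, or if a single arbitrary coefficient is added to a chain. To our knowledge, neither the classification nor these two special cases have appeared before.

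Section 2 reviews the background. Section 3 treats small blocks, Section 4 treats a large block, and Section 5 proves the dichotomy. Section 6 concludes.

## 2. Brief review

### 2.1. Patterns and faces

We will repeatedly use the following consequence of transitivity:

$$\text{if } u,v \text{ are incomparable and } w \text{ is comparable to both, then } w \text{ is above both or below both.}\tag{1}$$

**Lemma 1.** *The blocks of a pattern can be numbered $J_1,\dots,J_p$ so that $i\prec j$ whenever $i$ lies in an earlier block than $j$.*

*Proof.* Elements of different blocks are comparable. Applying (1) along paths inside two blocks shows that all comparisons between them have the same direction. By transitivity, these directions order the blocks linearly. □

**Lemma 2.** *The polytope conv$(E(C,b))$ is affinely isomorphic to a face of each of conv$(X)$, conv$(Y)$ and conv$(Z)$. Lexicographic minimization of a fixed number of linear functions over $E(C,b)$ reduces in polynomial time to linear minimization over any one of $X$, $Y$, $Z$.*

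*Proof.* Consider the functions
$$Cx-b,\qquad (b-y)+(Cx-y),\qquad \Big(b-\sum\nolimits_j y_j\Big)+\sum\nolimits_j(C_jx_j-y_j)$$
on $X$, $Y$ and $Z$, respectively. Each is nonnegative, vanishes exactly on a copy of $E(C,b)$, and increases along every extreme ray of the convex hull. All vertices of the three hulls are integer vectors with entries at most $b$. Hence this function and the given objectives can be combined lexicographically using weights of polynomial length. □

### 2.2. Results used from the literature

An *extended formulation* of a polyhedron is a linear system whose solution set maps affinely onto it. Its *size* is the number of inequalities. Passing to a face or to an affine image does not increase the minimum size. We use the following results.

**(F1)** An integer program with $n$ variables and length $\varphi$ can be solved in time $n^{O(n)}\varphi^{O(1)}$ [12].

**(F2)** The integer hull of a system of $m$ inequalities in $n$ variables, each of length at most $\varphi$, has at most $2m^n(6n^2\varphi)^{n-1}$ vertices [4]. For fixed $n$ they can be listed in polynomial time [9].

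**(F3)** Deciding whether $E(a,s)\neq\emptyset$ is NP-complete [18].

**(F4)** There are $n$-node graphs of bounded degree whose stable set polytopes require extended formulations of size $2^{\Omega(n/\log n)}$ [8].

**(F5)** Under the Exponential Time Hypothesis (ETH), a maximum stable set in a graph with $n$ nodes and $m$ edges cannot be found in time $2^{o(n+m)}$ [11].

**(F6)** For every $n$, each sufficiently large connected graph contains an induced clique, star or path on $n$ nodes [6, Section 9.4].

## 3. Patterns with small blocks

Throughout this section, $J_1,\dots,J_p$ is a partition of $J$ into sets of at most $k$ elements such that

$$C_i|C_j\quad\text{whenever } i\in J_s,\ j\in J_t,\ s<t.\tag{2}$$

By Lemma 1, such a partition exists if $C$ conforms to a pattern of block size $k$. One can be found without knowing the pattern: sort the coefficients and cut wherever all earlier ones divide all later ones.

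We work with the more general set
$$K=\{x\in E(C,b): x_j\le u_j\text{ for } j\in B\},$$
where $B\subseteq J$ and $u_j\in\mathbb Z_+$. We expand the variables in a mixed radix, a familiar device for divisible data (see, e.g., [3]), and apply (F1) and (F2) to each digit position.

### 3.1. Preliminary lemmas

**Lemma 3.** *Let $w_1|w_2|\cdots|w_n$ be positive integers and let $u\in\mathbb Z_+$. One can compute in polynomial time $U_1,\dots,U_n\in\mathbb Z_+$ such that $w_tU_t\le2(w_{t+1}-w_t)$ for $t<n$ and*
$$\Big\{\sum\nolimits_t w_tz_t: z\in\mathbb Z^n,\ 0\le z\le U\Big\}=\{0,w_1,2w_1,\dots,uw_1\}.$$

*Proof.* If $n=1$, take $U_1=u$. Otherwise let $\rho=w_2/w_1$. If $u\le2\rho-2$, take $U_1=u$ and all other bounds zero. If not, choose $U_1\in[\rho-1,2\rho-2]$ with $U_1\equiv u\pmod\rho$, and apply induction to $w_2,\dots,w_n$ and $u'=(u-U_1)/\rho$. Since $U_1\ge\rho-1$, the integers $z_1+\rho z'$ with $0\le z_1\le U_1$ and $0\le z'\le u'$ are exactly $0,\dots,u$. □

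Let $I_0=\emptyset$ and $I_t=J_1\cup\dots\cup J_t$. For $t<p$, let $M_t=\operatorname{lcm}\{C_j:j\in I_t\}$. By (2), $M_t$ divides all later coefficients. The *weight* of $j\in I_t$ at *level* $t$ is
$$w_{jt}=C_j\ \text{ if } j\in J_t,\qquad w_{jt}=M_{t-1}\ \text{ if } j\in I_{t-1}.$$
For each $j$, these weights form a divisibility chain starting with $C_j$.

For $j\in B$, let the bounds $U_{jt}$ be those of Lemma 3 for this chain and $u_j$. For $j\notin B$, use the ordinary digit bounds $U_{jt}=w_{j,t+1}/w_{jt}-1$ for $t<p$, and $U_{jp}=b$. Define
$$A_t(\delta)=\Big\{z\in\mathbb Z^{I_t}: \sum\nolimits_j w_{jt}z_j=\delta,\ \ 0\le z_j\le U_{jt}\Big\}.$$
Let $\xi_t(z)\in\mathbb Z^N$ have entry $w_{jt}z_j/C_j$ for $j\in I_t$ and zero elsewhere. Finally, let $\mathcal S_0=\{0\}$, $\mathcal S_p=\{b\}$, and
$$\mathcal S_t=\{S\in\mathbb Z: 0\le S<2NM_t,\ S\equiv b\pmod{M_t}\}\quad\text{for }0<t<p.$$
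Each $\mathcal S_t$ has at most $2N$ elements.

**Lemma 4.** *A vector $x$ belongs to $K$ if and only if*
$$x=\sum_{t=1}^p\xi_t(z^t)\quad\text{for some } S_t\in\mathcal S_t \text{ and } z^t\in A_t(S_t-S_{t-1}).\tag{3}$$

*Proof.* A vector of the form (3) is integral and nonnegative. It satisfies $Cx=S_p=b$, and it respects the upper bounds by Lemma 3.

Conversely, let $x\in K$. Write $C_jx_j=\sum_t w_{jt}z^t_j$ with integers $0\le z^t_j\le U_{jt}$, and let $S_t$ be the total contribution of levels $1,\dots,t$. For $t<p$, all weights at later levels are multiples of $M_t$, so $S_t\equiv b\pmod{M_t}$. The inequalities $w_{jl}U_{jl}\le2(w_{j,l+1}-w_{jl})$ telescope to
$$S_t\le\sum_{j\in I_t}2(M_t-C_j)<2NM_t.$$
Hence $S_t\in\mathcal S_t$. □

### 3.2. Optimization reduces to problems with $k+1$ variables

**Theorem 5.** *Under (2), linear optimization over $K$ reduces to $O(N^4)$ integer programs, each with one equation and at most $k+1$ bounded variables. It can therefore be done in time $(2k)^{O(k)}\varphi^{O(1)}$.*

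*Proof.* By Lemma 4, minimizing $cx$ is a shortest path problem on the nodes $(t,S)$ with $S\in\mathcal S_t$. There are $O(N^3)$ arcs. The arc from $(t-1,S)$ to $(t,S')$ has length $\min\{c\,\xi_t(z): z\in A_t(S'-S)\}$.

For $t=1$ this problem has at most $k$ variables. For $t>1$, all variables in $I_{t-1}$ have the same weight. Order them by nondecreasing cost. Moving a unit from a later one to an earlier one does not increase the cost. So for some $i\in I_{t-1}$ there is an optimal solution in which the variables before $i$ are at their upper bounds and those after $i$ are zero. For each choice of $i$, only the variables in $J_t\cup\{i\}$ remain. Now apply (F1). □

**Remark 1.** Theorem 5 covers every single-constraint mixed integer program with bounded variables whose integer variables have coefficients satisfying (2) in absolute value. Negative coefficients are removed by complementing variables. After scaling, the continuous variables and the slack have coefficient one and integer bounds. They may then be taken integral and placed in singleton blocks at the front.

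### 3.3. Networks describe conv$(X)$, conv$(Y)$ and conv$(Z)$

A *network formulation* of a polytope is an acyclic digraph with a source, a sink and a vector label on each arc, such that the polytope is the convex hull of the label sums of the source–sink paths. The polytope is then a linear image of the unit flow polytope. This gives an extended formulation with one inequality per arc.

For integers $\beta\le\beta'$ with $\beta'>0$, let $K[\beta,\beta']=\{x\in\mathbb Z_+^N:\beta\le Cx\le\beta'\}$.

**Lemma 6.** *Under (2), conv$(K[\beta,\beta'])$ has a network formulation with $\varphi^{O(k)}$ arcs, constructible in polynomial time for fixed $k$.*

*Proof.* Add a slack variable with coefficient one and upper bound $\beta'-\beta$ as a new first block. This gives a set $K$ with right-hand side $\beta'$ in which $B$ contains only the slack.

Let $x$ be a vertex of conv$(K)$ and let $t\ge2$. At most one $j\in I_{t-1}\setminus B$ has $C_jx_j\ge M_{t-1}$. Indeed, if $i$ and $j$ both did, then with $e_i,e_j$ denoting unit vectors, both points
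$$x\pm\Big(\frac{M_{t-1}}{C_i}e_i-\frac{M_{t-1}}{C_j}e_j\Big)$$
would belong to $K$. So in (3), each $z^t$ is supported on $J_t\cup B\cup\{i\}$ for some $i\in I_t$.

For each $t$, $S\in\mathcal S_{t-1}$, $S'\in\mathcal S_t$ and $i\in I_t$, take the convex hull of the points of $A_t(S'-S)$ with this support. It involves at most $k+2$ variables, so by (F2) it has $\varphi^{O(k)}$ vertices. For each such vertex $z$, create an arc from $(t-1,S)$ to $(t,S')$ with label $\xi_t(z)$.

Every path sum belongs to $K$ by Lemma 4. Every vertex of conv$(K)$ is a convex combination of path sums, because each $z^t$ in its representation is a convex combination of the listed vertices. Deleting the slack coordinate completes the proof. □

**Theorem 7.** *Suppose $C$ conforms to a pattern of block size $k$. Then linear optimization over $X$, $Y$ and $Z$ reduces to polynomially many knapsack problems with at most $k+1$ bounded variables, and takes time $(2k)^{O(k)}\varphi^{O(1)}$. The three convex hulls have extended formulations of size $\varphi^{O(k)}$, constructible in polynomial time for fixed $k$.*

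*Proof.* Let $\bar b=b+\max_jC_j$, and let $C\circ x=(C_jx_j)_{j\in J}$. We claim that each hull is the sum of the cone generated by the $x$-unit vectors and the convex hull of the following points.

* For $X$: the points of $K[b,\bar b]$.
* For $Y$: the points $(x,b)$ with $x\in K[b,\bar b]$, and $(x,Cx)$ with $x\in K[0,b]$.
* For $Z$: the points $(x,C\circ x)$ with $x\in K[0,b]$, and, for each $i\in J$, the points
$$\big(x+e_i,\ C\circ x+(b-Cx)e_i\big)\quad\text{with } x\in K[b-C_i,b].$$

All listed points are feasible, and increasing $x$ preserves feasibility. It remains to prove the reverse inclusions.

Every point of $X$ dominates a point of $K[b,\bar b]$. For $Y$, fix $x$. It suffices to treat $y=0$ and $y=\min\{b,Cx\}$, and both cases are covered, the first by the origin.

For $Z$, fix $x$ and let $y$ be a vertex of the remaining polytope. Put $x'_j=\lfloor y_j/C_j\rfloor$. If $y_j\in\{0,C_jx_j\}$ for all $j$, then $x'\in K[0,b]$, $x\ge x'$ and $y=C\circ x'$. Otherwise $\sum_jy_j=b$ and exactly one index $i$ has $0<y_i<C_ix_i$. Then $x'\in K[b-C_i,b]$, $x\ge x'+e_i$ and $y=C\circ x'+(b-Cx')e_i$. This proves the claim.

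Each list consists of at most $N+1$ affine images of sets $K[\beta,\beta']$. Theorem 5, applied after adding the slack, gives the algorithm. For the formulation, join the networks of Lemma 6 in parallel, transform their labels, and place the constant terms on new initial arcs. □

**Example 1.** The sequence $1,2,5,10,20,50,100,\dots$ has blocks $\{1\},\{2,5\},\{10\},\{20,50\},\dots$. So $k=2$ however far it is continued. The capacities $1,10,25,40,100,400$ have blocks $\{1\},\{10,25,40,100\},\{400\}$, and the middle block is a path. □

## 4. Patterns with a large block

We now show that a block of size $k$ can imitate arbitrary coefficients. We first organize the block around a path, and then pass a running sum along this path by means of congruences.

### 4.1. Preliminary lemma

The next lemma is an ordered form of the known fact that connected incomparability graphs have dominating paths [5].

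**Lemma 8.** *Every block contains distinct elements $v_1,\dots,v_m$, $m\ge1$, such that its other elements $w$ can be assigned stages $f(w)\in\{1,\dots,m\}$ with the following properties:*

(i) *$v_i\prec v_j$ implies $j\ge i+2$;*

(ii) *$v_i\prec w$ implies $i<f(w)$;*

(iii) *$w\prec v_j$ implies $f(w)<j$;*

(iv) *$w\prec w'$ implies $f(w)\le f(w')$.*

*Proof.* Let $v_1,\dots,v_m$ be a shortest path in the incomparability graph from a minimal element of the block to a maximal one. Consecutive elements are incomparable, and all other pairs on the path are comparable. If $v_j\prec v_i$ with $j\ge i+2$, then applying (1) along $v_i,\dots,v_1$ gives $v_j\prec v_1$. This contradicts minimality and proves (i).

Set $f(w)=1+\max\{i:v_i\prec w\}$, with $\max\emptyset=0$. Since $v_m$ is maximal, $f(w)\le m$. Properties (ii) and (iv) are immediate. For (iii), let $w\prec v_j$. If $f(w)=1$, then $j>1$ by minimality of $v_1$. Otherwise $v_{f(w)-1}\prec v_j$, and (i) gives $j>f(w)$. □

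We call the elements off the path *leaves*. We write $L_i$ for the set of leaves of stage $i$, and we assign $v_i$ to stage $i$.

### 4.2. A block of size $k$ realizes every knapsack with $k-1$ variables

**Theorem 9.** *Let $P$ be any pattern of block size $k\ge2$, and let $a\in\mathbb Z_{>0}^{k-1}$ and $s\in\mathbb Z_{>0}$. One can construct in polynomial time a vector $C$ conforming to $P$ and an integer $b$ such that conv$(E(a,s))$ is affinely isomorphic to a face of each of conv$(X)$, conv$(Y)$ and conv$(Z)$. Moreover, feasibility and linear optimization over $E(a,s)$ reduce in polynomial time to linear optimization over any one of these three sets.*

*Proof.* By Lemma 2, it suffices to obtain conv$(E(a,s))$ from conv$(E(C,b))$ by at most two successive explicit linear minimizations.

We may assume that $P$ has a single block. In general, apply the construction to a largest block. Give all earlier elements the coefficient one, and give all later elements the product of the coefficients of that block. Then restrict to the face on which the sum of these additional variables is zero.

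Apply Lemma 8. There are $k-m$ leaves, so we can name the entries of $a$ as $a_1,\dots,a_{m-1}$ and $a_w$, one for each leaf $w$.

*(I) The moduli.* Let $A$ be the product of the entries of $a$. Multiply $a$ and $s$ by $A$, which does not change $E(a,s)$. Every entry of $a$ is now a multiple of $A$, and all its prime factors divide $A$. Let $\alpha$ be the sum of the entries. Let $q$ be the least integer with $q\ge16\alpha^2s$ and $q\equiv1\pmod A$. Define
$$q_m=q,\qquad q_i=q_{i+1}+a_i\ \ (1\le i<m),\qquad q_0=1.$$
Each $q_i$ is congruent to $1$ modulo $A$, so it is coprime to every entry of $a$. It follows that consecutive moduli are coprime.

*(II) The coefficients.* For each stage $i$, list $L_i$ as $w_1,\dots,w_l$ in an order compatible with $\prec$. Choose positive integers
$$q_{i-1}\,|\,d_{w_1}\,|\cdots|\,d_{w_l}\,|\,r_i\tag{4}$$
such that
$$d_w\equiv a_w\pmod{q_i},\qquad r_i\equiv1\pmod{q_i},\qquad r_i\ge4q_1s\,\bar d_i,\tag{5}$$
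where $\bar d_i$ is the term preceding $r_i$ in (4). This is possible because $q_{i-1}$ and all the prescribed residues are invertible modulo $q_i$. Each successive ratio in (4) only has to lie in one residue class modulo $q_i$, so all ratios can be chosen at most $5q_1s$.

Put $g_1=1$ and $g_{i+1}=g_ir_i$, and define
$$C_{v_i}=g_iq_i,\qquad C_w=g_{f(w)}d_w,\qquad b=g_{m+1}(s+1)-1.\tag{6}$$
All these numbers have polynomial length.

Every coefficient of stage $i$ or later is a multiple of $g_i$. By (4), the coefficient of a leaf of stage $i$ divides those of the later leaves of that stage, and it divides $g_{i+1}$. Also by (4), $C_{v_i}$ divides the leaf coefficients of stage $i+1$, and it divides $g_{i+2}$. Together with Lemma 8, this shows that $C$ conforms to $P$.

*(III) A change of variables.* Let $x\in E(C,b)$. Put $\kappa_0=1$ and
$$\kappa_i=\frac1{g_{i+1}}\Big(1+\sum_{j\text{ of stage}\le i}C_jx_j\Big)=\frac1{g_{i+1}}\Big(g_{m+1}(s+1)-\sum_{j\text{ of stage}>i}C_jx_j\Big).$$
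The first expression is positive and the second is an integer. Thus $\kappa_i\ge1$ and $\kappa_m=s+1$. Moreover,
$$r_i\kappa_i=\kappa_{i-1}+q_ix_{v_i}+\sum_{w\in L_i}d_wx_w.\tag{7}$$
Set $h_w=x_w$ for each leaf, and $h_0=0$. Reducing (7) modulo $q_i$ and using (5), we see that the equations
$$\kappa_i-\kappa_{i-1}-\sum_{w\in L_i}a_wh_w=q_i(h_i-h_{i-1})\tag{8}$$
define integers $h_1,\dots,h_m$. Since $q_l-q_{l+1}=a_l$, summing (8) gives the equivalent system
$$\kappa_i=1+q_ih_i+\sigma_i,\qquad\text{where }\ \sigma_i=\sum_{1\le l<i}a_lh_l+\sum_{f(w)\le i}a_wh_w.\tag{9}$$
Let $h\in\mathbb Z^{k-1}$ consist of $h_1,\dots,h_{m-1}$ and the $h_w$. It is an explicit affine function of $x$. For $i=m$, equation (9) reads
$$ah+qh_m=s.\tag{10}$$

*(IV) A valid inequality.* We claim that every $x\in E(C,b)$ satisfies
$$ah\ge s,\quad\text{and equality implies } h\in E(a,s)\text{ and } h_m=0.\tag{11}$$
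Let $H$ be the largest absolute value of an entry of $h$, so that $|\sigma_i|\le\alpha H$. The leaf entries of $h$ are nonnegative. By (9) and $\kappa_i\ge1$, the other entries are at least $-\alpha H/q$.

If $\alpha H<q$, integrality gives $h\ge0$. Then $ah$ is a nonnegative integer congruent to $s$ modulo $q$. Since $0<s<q$, we get $ah\ge s$. In case of equality, $h\in E(a,s)$, and $h_m=0$ by (10).

If $\alpha H\ge q$, then $H$ is attained by a positive entry, because $\alpha/q<1$. Therefore
$$ah\ \ge\ H-\frac{\alpha^2H}{q}\ \ge\ \frac H2\ \ge\ \frac q{2\alpha}\ >\ s.$$
This proves (11).

*(V) Every solution occurs.* Let $h\in E(a,s)$. Put $h_0=h_m=0$, $\kappa_0=1$ and $x_w=h_w$. Define $\kappa_i$ by (9) and $x_{v_i}$ by (7). Then (8) holds, and with (5) it shows that $x_{v_i}$ is an integer. The entries of $h$ sum to at most $s$, so $1\le\kappa_i\le1+q_1s+s$. Hence
$$\kappa_{i-1}+\sum_{w\in L_i}d_wx_w\ \le\ 1+q_1s+s+\bar d_is\ \le\ 4q_1s\,\bar d_i\ \le\ r_i\kappa_i,$$
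so $x_{v_i}\ge0$. Multiplying (7) by $g_i$ and summing gives $Cx=g_{m+1}\kappa_m-\kappa_0=b$. Thus $x\in E(C,b)$, and (III) maps it back to $h$.

By (7) and (9), a point with $h_m=0$ is determined by $h$. So (III) and (V) are mutually inverse affine maps between $E(a,s)$ and the points of $E(C,b)$ at which the valid inequality $ah\ge s$ is tight. This completes the proof. □

**Example 2.** When $m=1$, the idea is Gomory's group relaxation [7]: modulo one extra coefficient, a chain can look arbitrary. Consider
$$31x_0+6x_1+72x_2+1224x_3=2448,\qquad x\in\mathbb Z_+^4.$$
Here $6|72|1224$. Modulo $31$, the equation becomes $6x_1+10x_2+15x_3\equiv30$. So $6x_1+10x_2+15x_3\ge30$ is valid. It is tight exactly at $(78,5,0,0)$, $(72,0,3,0)$ and $(0,0,0,2)$, which form a copy of $E((6,10,15),30)$. For $m>1$ no common modulus is used, and the differences of consecutive moduli supply the other $m-1$ coefficients. □

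### 4.3. Lower bounds for $X$, $Y$ and $Z$

**Corollary 10.** *Let $P$ be any pattern on $N$ elements with block size $k$.*

(i) *If a graph $G$ has $n$ nodes and $m$ edges with $2n+m<k$, then finding a maximum stable set in $G$ reduces, in time polynomial in $N$, to linear optimization over a conforming instance of any one of $X$, $Y$, $Z$.*

(ii) *For large $k$, there is a conforming instance of length polynomial in $N$ for which all extended formulations of conv$(X)$, conv$(Y)$ and conv$(Z)$ have size $2^{\Omega(k/\log k)}$.*

*Proof.* The stable sets of $G$ are the projections of the nonnegative integer solutions of
$$h_v+\bar h_v=1\ \text{ for each node } v,\qquad h_u+h_v+h_{uv}=1\ \text{ for each edge } uv.$$
We aggregate these equations in the usual way. Call their left-hand sides $\ell_1,\dots,\ell_R$, let $T=R+1$, and consider
$$\sum_{i=1}^R(T^R+T^{i-1})\,\ell_i=\sum_{i=1}^R(T^R+T^{i-1}).$$
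The right-hand side is less than $(R+1)T^R$, so every nonnegative integer solution has $\sum_i\ell_i\le R<T$. Comparing base-$T$ digits gives $\ell_i=1$ for all $i$.

Hence the stable set polytope of $G$ is a projection of some conv$(E(a,s))$ with $2n+m$ variables. Pad to $k-1$ variables with coefficients $s+1$, and apply Theorem 9. This proves (i). Part (ii) follows by taking the graphs in (F4) with $n=\Theta(k)$. □

## 5. Change-making and the dichotomy

A class of patterns is *hereditary* if it is closed under relabeling and under deleting elements. Three patterns on $N$ elements will be important:

* the *empty pattern*, which has no relations;
* the *star pattern*, which is a chain together with one element incomparable to all others;
* the *path pattern*, in which $i\prec j$ if and only if $j\ge i+2$.

### 5.1. Unit costs are already hard

**Theorem 11.** *Change-making is NP-hard when all coefficients but one are powers of two. In particular, it is NP-hard for star patterns.*

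*Proof.* We encode stable sets by fractional parts of the multiples of rational numbers, in the spirit of hardness proofs for simultaneous Diophantine approximation [16]. Write $\{u\}$ for the fractional part of $u$.

Take a graph with at least one edge. Assign distinct primes of polynomial size to its edges, and let $Q$ be their product. For each node $v$, let $Q_v$ be the product of the primes on its edges. Choose $c_v$ congruent to $0$ or $1$ modulo each of these primes, using different residues for the two ends of every edge. By the Chinese remainder theorem, a set of congruences $\xi\equiv c_v\pmod{Q_v}$ has a common solution exactly when its nodes form a stable set.

The sum $\{(\xi-c_v)/Q_v\}+\{(c_v-\xi)/Q_v\}$ is $0$ if the congruence of $v$ holds and $1$ otherwise. So the number of violated congruences can be written as
$$F(\xi)=\sum_{j=0}^{n-1}\{\eta_j-\xi\theta_j\},$$
where $n$ is twice the number of nodes and $\eta_j,\theta_j\in[0,1)$ are multiples of $1/Q$. The function $F$ has period $Q$, and minimizing it over the integers is NP-hard.

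Let $H=2Q+1$, and let $R$ be the least power of two greater than $(n+1)Q(2H+1)$. Use the coins $1,R,\dots,R^n$ and $D$, and the amount $b$, where
$$D=R^n+\sum_{j<n}R^j\lfloor R\theta_j\rfloor,\qquad b=2QR^n+\sum_{j<n}R^j\big(\lceil R\eta_j\rceil+H\big).$$
Then $R^n\le D<2R^n$ and $2QR^n\le b<HR^n$. So the number $\xi$ of coins $D$ in a solution is less than $H$, and it can take every value from $0$ to $Q$.

Fix a feasible $\xi$. Put $\nu_{-1}=0$ and $\nu_j=\lfloor\eta_j-\xi\theta_j\rfloor\in[-H,0]$. For $j<n$, define
$$y_j=\lceil R\eta_j\rceil+H-\xi\lfloor R\theta_j\rfloor-R\nu_j+\nu_{j-1}.$$
Then
$$0\le y_j-R\{\eta_j-\xi\theta_j\}\le2H+1.$$
Each fractional part is at most $1-1/Q$, so $0\le y_j<R$. The terms $\nu_j$ telescope, giving $\sum_{j<n}R^jy_j\equiv b-\xi D\pmod{R^n}$. Thus the $y_j$ are the lowest $n$ base-$R$ digits of $b-\xi D$.

The best way to pay $b-\xi D$ with $1,R,\dots,R^n$ uses these digits and at most $2Q$ coins $R^n$. The best total for this $\xi$ therefore lies between $RF(\xi)$ and $RF(\xi)+n(2H+1)+2H$, and the latter is less than $R(F(\xi)+1)$. Dividing the optimal number of coins by $R$ and rounding down gives $\min F$. □

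**Theorem 12.** *Change-making is NP-hard for path patterns.*

*Proof.* We reduce from (F3). Use the construction and notation of Theorem 9 with $v_i=i$ for all $i$ and no leaves. Conditions (4) and (5) prescribe $r_i$ modulo $q_{i-1}q_i\le q_1^2$ and bound it from below. With $W=16sq_1^2$, we may therefore choose
$$Wa_i+q_1\le r_i<Wa_i+q_1+q_1^2\qquad\text{for } i<m.$$
By (7), every $x\in E(C,b)$ satisfies
$$\sum_ix_i=\gamma+\sum_{i=1}^{m-1}\Big(r_i-\frac{q_i}{q_{i+1}}\Big)\frac{\kappa_i}{q_i},\qquad\text{where }\ \gamma=\frac{r_m(s+1)}{q_m}-\frac1{q_1}.$$
Put $\Psi=\sum_{i=1}^{m-1}a_i\kappa_i/q_i$. Since all $\kappa_i$ are positive,
$$W\Psi\le\sum_ix_i-\gamma\le\Big(1+\frac1{8s}\Big)W\Psi.\tag{12}$$
By (9), we also have
$$\Psi=ah+\sum_{i=1}^{m-1}\frac{a_i(1+\sigma_i)}{q_i}.\tag{13}$$
We show that $E(a,s)\ne\emptyset$ if and only if some solution uses at most $\gamma+W(s+\frac12)$ coins.

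If $h\in E(a,s)$, the corresponding $x$ has $\Psi\le s+\alpha(1+s)/q\le s+\frac18$. The bound then follows from (12).

Conversely, suppose $x$ meets the bound. Then $\Psi\le s+\frac12$, so $0<\kappa_i/q_i\le s+\frac12$ for $1\le i<m$. With $H$ as in part (IV), equation (9) gives $H\le s+\frac12+(1+\alpha H)/q$, and hence $H\le3s$. By (13),
$$ah\le\Psi+\alpha^2H/q<s+1.$$
Since $ah$ is an integer, (11) yields $h\in E(a,s)$. □

### 5.2. Block size determines tractability

**Theorem 13.** *Let $\mathcal P$ be a hereditary class of patterns, and consider all instances whose coefficients conform to a member of $\mathcal P$.*

(i) *If the block size is bounded on $\mathcal P$, then change-making and linear optimization over $X$, $Y$, $Z$ are solvable in polynomial time. The three convex hulls have extended formulations that can be constructed in polynomial time.*

(ii) *Otherwise, all four problems are NP-hard. For all large $N$, some instance with $N$ coefficients and length polynomial in $N$ requires extended formulations of size $2^{\Omega(N/\log N)}$ for each of the three hulls. Under ETH, optimization over $X$, $Y$ or $Z$ is impossible in time $2^{o(N)}\varphi^{O(1)}$.*

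*Proof.* Part (i) follows from Theorems 5 and 7.

For (ii), by (F6) and heredity, the incomparability graphs of $\mathcal P$ include all cliques, all stars, or all paths. A clique comes only from the empty pattern, and a star only from the star pattern.

Suppose the graph is a path $v_1,\dots,v_N$, and let $j\ge i+2$. By (1), the comparison of $v_i$ with $v_j$ has the same direction as that of $v_1$ with $v_j$, and hence as that of $v_1$ with $v_N$. So, up to reversing the labels, the order is the path pattern.

Thus $\mathcal P$ contains one of the three explicit patterns for every $N$. Every instance conforms to the empty pattern, so Theorems 11 and 12 show that change-making is NP-hard in each case. Lemma 2 transfers this to $X$, $Y$ and $Z$. The three patterns have block size $N$, so the remaining statements follow from Corollary 10 and (F5). □

**Remark 2.** In case (ii), the argument of Karp and Papadimitriou [13] applies. Unless NP = coNP, no family of inequalities with polynomial-size, efficiently checkable validity certificates describes conv$(X)$ on all instances of the class. This includes the partition inequalities and the $n$-step MIR inequalities with parameters of polynomial length. So, under this assumption, the convex hull results of [14, 21] cannot be extended in that form even to a chain with one additional arbitrary coefficient.

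## 6. Conclusion

We showed that the strength of a pairwise divisibility assumption for $X$, $Y$ and $Z$ is measured by its block size $k$. Conforming instances reduce to knapsack problems with $k+1$ variables, and they contain all equality knapsack problems with $k-1$ variables. For hereditary classes, this identifies exactly when compact formulations exist and, unless P = NP, exactly when optimization and change-making are polynomial.

Two questions remain open. The exponent of $\varphi$ is independent of $k$ in our algorithms but not in our formulations, and we do not know whether this difference is necessary. Also, Theorem 5 allows arbitrary upper bounds on the variables, whereas the formulations of Theorem 7 do not.

## References

[1] A. Agra, M. Constantino, Description of 2-integer continuous knapsack polyhedra, Discrete Optimization 3 (2006) 95–110.

[2] W.-K. Chen, Y.-H. Dai, Combinatorial separation algorithms for the continuous knapsack polyhedra with divisible capacities, arXiv:1907.03162 (2019).

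[3] M. Conforti, G. Zambelli, The mixing set with divisible capacities: a simple approach, Operations Research Letters 37 (2009) 379–383.

[4] W. Cook, M. Hartmann, R. Kannan, C. McDiarmid, On integer points in polyhedra, Combinatorica 12 (1992) 27–37.

[5] D.G. Corneil, S. Olariu, L. Stewart, Asteroidal triple-free graphs, SIAM Journal on Discrete Mathematics 10 (1997) 399–430.

[6] R. Diestel, Graph Theory, 5th ed., Springer, Berlin, 2017.

[7] R.E. Gomory, Some polyhedra related to combinatorial problems, Linear Algebra and its Applications 2 (1969) 451–558.

[8] M. Göös, R. Jain, T. Watson, Extension complexity of independent set polytopes, SIAM Journal on Computing 47 (2018) 241–269.

[9] M. Hartmann, Cutting Planes and the Complexity of the Integer Hull, Ph.D. thesis, Cornell University, 1989.

[10] M. Hartmann, T. Olmstead, Solving sequential knapsack problems, Operations Research Letters 13 (1993) 225–232.

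[11] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, Journal of Computer and System Sciences 63 (2001) 512–530.

[12] R. Kannan, Minkowski's convex body theorem and integer programming, Mathematics of Operations Research 12 (1987) 415–440.

[13] R.M. Karp, C.H. Papadimitriou, On linear characterizations of combinatorial optimization problems, SIAM Journal on Computing 11 (1982) 620–632.

[14] K. Kianfar, On n-step MIR and partition inequalities for integer knapsack and single-node capacitated flow sets, Discrete Applied Mathematics 160 (2012) 1567–1582.

[15] K. Kianfar, Y. Fathi, Generalized mixed integer rounding inequalities: facets for infinite group polyhedra, Mathematical Programming 120 (2009) 313–346.

[16] J.C. Lagarias, The computational complexity of simultaneous Diophantine approximation problems, SIAM Journal on Computing 14 (1985) 196–209.

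[17] H.W. Lenstra, Jr., Integer programming with a fixed number of variables, Mathematics of Operations Research 8 (1983) 538–548.

[18] G.S. Lueker, Two NP-complete problems in nonnegative integer programming, Report 178, Computer Science Laboratory, Princeton University, 1975.

[19] O. Marcotte, The cutting stock problem and integer rounding, Mathematical Programming 33 (1985) 82–92.

[20] Y. Pochet, R. Weismantel, The sequential knapsack polytope, SIAM Journal on Optimization 8 (1998) 248–264.

[21] Y. Pochet, L.A. Wolsey, Integer knapsack and flow covers with divisible coefficients: polyhedra, optimization and separation, Discrete Applied Mathematics 59 (1995) 57–74.

[22] S. Pokutta, M. Van Vyve, A note on the extension complexity of the knapsack polytope, Operations Research Letters 41 (2013) 347–350.

[23] L.A. Wolsey, H. Yaman, Continuous knapsack sets with divisible capacities, Mathematical Programming 156 (2016) 1–20.
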